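# The Price of Honest Submissions: Tight Bounds for Strategyproof Desk-Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

Many conferences limit each author to $x$ submissions and desk-reject the excess. Because papers are shared, an author can game such a rule by withdrawing a paper she wants, or by signing a decoy she does not want. We determine, up to constant factors, the cost of removing these incentives when papers have at most $k$ authors and $x\ge2$.

First, the best fraction of the optimal number of papers that a strategyproof rule can guarantee is $\Theta(1/k)$, however large $x$ is. It remains $k^{-1+o(1)}$ even if manipulation may improve an author's outcome by a factor $k^{o(1)}$.

Second, suppose that a paper must be kept whenever all its authors obey the limit. Then the smallest per-author cap that a strategyproof rule can enforce is
$$\Theta\!\left(\frac{kx}{\ln k\cdot\ln\ln k\cdot\ln\ln\ln k\cdots}\right).$$
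Both lower bounds hold for randomized rules with unlimited running time.

## 1 Introduction

| Quantity | Without incentives | Strategyproof, $x\ge2$ |
|---|---|---|
| Fraction of the optimum kept with cap $x$ | $1$ | $\Theta(1/k)$ |
| The same, with cap $B\in[x,kx]$ | $1$ | $\Theta(B/(kx))$ |
| Smallest cap that spares all innocent papers | $x$ | $\Theta(kx/\Lambda(k))$ |

*Table 1: Our results. Here $\Lambda(k)=\ln k\cdot\ln\ln k\cdots$, and a paper is innocent if all its authors obey the limit.*

Submission limits are now common at large AI conferences. Cao et al. [CLL+25] observed that enforcing them harms compliant coauthors. They showed that this harm cannot always be avoided, and proposed choosing the rejected papers by minimizing a fairness cost.

That proposal treats the submissions as fixed. In practice the rule is announced first, and authors then decide what to submit. Both the first-come-first-served rule and the fairness optimizer can reward an author for withholding her own papers (Section 6). A fairness guarantee about the submitted list then says little about the work that authors wanted reviewed.

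One might expect this problem to fade when $x$ is large, since each paper then uses a small part of a quota. The computational difficulty does fade: iterated rounding [BF81] keeps a $1-O(k/x)$ fraction of the optimum. We show that the incentive problem persists, and we measure it. Our contributions are:

- We prove that a strategyproof rule with cap $B$ guarantees at most a $24B/(kx)$ fraction of the optimum. A simple lottery guarantees $B/(B+kx)$. Up to a factor $k^{o(1)}$, the impossibility survives any constant-factor relaxation of strategyproofness.
- We prove that sparing all innocent papers requires a cap of $\Omega(kx/\Lambda(k))$.
- We construct a strategyproof rule that spares all innocent papers with cap $O(kx/\Lambda(k))$.

The last two results are asymptotic, with very large constants, and we do not claim that the matching rule runs in polynomial time.

**Roadmap.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the lower bounds and Section 5 gives the matching rules. Section 6 shows manipulations of existing rules, and Section 7 concludes. The proofs are in the appendix.

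## 2 Related Works

### 2.1 Submission Limits

The submission limit problem is due to [CLL+25], and [LSZ25] studies maximizing the number of kept papers. Shah [Sha26] designs quotas that resist the addition of spurious authors. Lawford [Law26] studies quotas as a self-screening device. Our question concerns the rule that resolves conflicts between coauthors' quotas.

### 2.2 Mechanism Design Without Money

Our problem is hypergraph $b$-matching in which the vertices are agents with dichotomous preferences. It belongs to approximate mechanism design without money [PT13]. For graphs with unit capacities, optimal strategyproof mechanisms exist [BM04, RSÜ05].

The closest work lets agents hide edges [DG10, AMZ23]. In particular, Cembrano et al. [CKKM26] obtain a constant approximation for graph $b$-matching when each edge has one owner who may withhold it. In our model a hyperedge belongs to all its vertices, and can be added as well as withheld.

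In other allocation problems, large markets and small capacity violations give strong positive results [NPV16, AB19]. The $\Omega(k)$ hardness of $k$-set packing [LST24] is computational and concerns $x=1$. To our knowledge, no bound growing with $k$ was known for the incentive problem studied here.

### 2.3 Techniques

Hiding a distinguished element in a symmetric instance and then applying monotonicity is the method of Immorlica, Mahdian and Mirrokni [IMM08] for cost sharing. Our lower bounds build on that idea. Our second rule starts from the monomer–dimer distribution [HL72]. To turn its expected cap into a sure one, we combine bitwise rounding [LSV86] with the recent proof of the Komlós conjecture [GFL26, KL26].

## 3 Preliminary

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$, $t^+=\max\{t,0\}$ and $[t]_0^g=\min\{t^+,g\}$. All implied constants are absolute. Let $\Lambda(k)$ be the product of $\ln k,\ln\ln k,\dots$, stopped before the first term that is at most $1$.

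For $k\ge e^{10}$, define $r\ge0$ and $b_0<\dots<b_{r+1}$ by
$$b_{r+1}=k,\qquad b_{j+1}=e^{b_j},\qquad 10\le b_0<e^{10}.$$
For smaller $k$, put $r=0$. Then
$$\Lambda(k)=\Theta(b_1\cdots b_r),\qquad \sum_{j=1}^r\frac1{b_{j-1}}<\frac19,\qquad \sum_{j=1}^r\frac1{\ln b_{j-1}}=O(1).\tag{1}$$

### 3.2 Problem Formulation

Fix integers $k,x\ge2$. A paper $f$ has a label and a nonempty set $A_f$ of at most $k$ authors. Labels and authors are positive integers. Two papers *meet* if they share an author.

An instance $\mathcal P$ is a finite set of papers with distinct labels, and $P_i$ is the set of papers of author $i$. Let $\mathrm{OPT}(\mathcal P)$ be the largest size of a subset in which every author has at most $x$ papers.

A paper is *innocent* if all its authors have $|P_i|\le x$. As in [CLL+25], an author is *safe* if she and all her coauthors obey the limit.

**Definition 3.1 (Rule).** A rule maps each instance to a random set of kept papers. Let $y_f(\mathcal P)$ be the probability that $f$ is kept, and let $u_i(\mathcal P)=\sum_{f\in P_i}y_f(\mathcal P)$. The rule

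- has *cap* $B$ if no author ever keeps more than $B$ papers;
- has *expected cap* $B$ if $u_i(\mathcal P)\le B$ always;
- has *efficiency* $\rho$ if $\sum_f y_f(\mathcal P)\ge\rho\cdot\mathrm{OPT}(\mathcal P)$ always;
- is *protective* if it keeps every innocent paper with probability one.

**Definition 3.2 (Strategyproofness).** A rule is *strategyproof* if, whenever $\mathcal P$ and $\mathcal P'$ differ only in papers of author $i$,
$$\sum_{f\in P_i\cap\mathcal P'}y_f(\mathcal P')\le u_i(\mathcal P).$$
For $\gamma\ge1$, it is *$\gamma$-decoy-proof* if the left side is at most $\gamma\,u_i(\mathcal P)$ for all such pairs with $\mathcal P\subseteq\mathcal P'$.

Here $P_i$ is the set of papers that $i$ wants reviewed. The papers of $\mathcal P\setminus\mathcal P'$ are *withdrawn*, and those of $\mathcal P'\setminus\mathcal P$ are *decoys*. Decoys may have coauthors. The interpretation is that a paper is submitted when all its authors consent, and that consenting to exactly the papers one wants should be a dominant strategy. Every strategyproof rule is $1$-decoy-proof.

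## 4 The Incentive Dilemma

### 4.1 Hardness of Keeping Many Papers

**Theorem 4.1 (proved in Appendix A.2).** Suppose a $\gamma$-decoy-proof rule has expected cap $B\ge x$ and efficiency $\rho$.

- **Part 1.** If $\gamma=1$, then $\rho\le 24B/(kx)$.
- **Part 2.** For every $\gamma\ge1$,
$$\rho\le\frac{96B}{kx}\cdot\log_2k\cdot\exp\big(2\sqrt{\ln\gamma\,\ln k}\big).$$
- **Part 3.** If $B=x$, then $\gamma\ge\frac\rho6\big(\lfloor k/\lceil6/\rho\rceil\rfloor-1\big)$.

By Part 3, any rule that enforces the limit and keeps a constant fraction of the optimum lets some author multiply her expected outcome by $\Omega(k)$.

**Remark 4.2.** The assumption $x\ge2$ is necessary. For $x=1$, fix a strict ranking of sets of papers that prefers larger sets, and keep the best feasible set $S$. This rule is optimal and protective. An author who has a paper in $S$ cannot do better. If she has none, then $S$ remains available after any deviation. A feasible set containing a paper she wants contains no decoy, so it was available before and ranks below $S$.

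### 4.2 Hardness of Protecting Innocent Papers

**Theorem 4.3 (proved in Appendix A.3).** For every strategyproof rule with expected cap $B$, there is an instance in which a paper of a safe author is kept with probability $O\big(B\Lambda(k)/(kx)\big)$. In particular, a protective strategyproof rule has $B=\Omega(kx/\Lambda(k))$.

The proof starts from an author with $\Theta(kx)$ interchangeable papers, each kept with probability $O(B/(kx))$. We use decoys to suppress some of these papers, and then withdraw them. The remaining papers gain nothing from the decoys and little from the withdrawal.

Shrinking the author's list by a factor $t$ in this way raises the survival probability by a factor of about $\ln t$. The shrunken list can then serve as a cheaper decoy in the next stage. Each such stage contributes one factor of $\Lambda(k)$.

## 5 Strategyproof Desk-Rejection

### 5.1 The Slot Lottery

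**Algorithm 1 (Slot lottery with integer cap $B$).**

1. Give each paper an independent uniform slot in $[B]$ and an independent uniform priority in $[0,1]$.
2. Process the papers in priority order. Keep a paper unless it meets a kept paper in the same slot.

**Theorem 5.1 (proved in Appendix B.1).** The slot lottery has cap $B$ and efficiency $B/(B+kx)$. It is strategyproof, even when the authors know all slots and priorities.

### 5.2 An Optimal Protective Rule

The slot lottery sometimes rejects innocent papers. We now define a rule that never does.

Put $\eta=1/(4kx)$. A *matching* is a set of papers no two of which meet. Draw a matching $\mu\subseteq\mathcal P$ with probability proportional to $\eta^{|\mu|}$. Let $\pi_f$ be the probability that $\mu$ covers no author of $f$.

**Definition 5.2 (Layered rule).** Let $\sigma_j=b_j/b_{j-1}$ and $g_j=b_j-7\sigma_j$. Start from the scores $z^0_f=\eta\min\{\pi_f,3/4\}$. For each layer, write
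$$D^j_v=\sum_{f\in P_v}z^j_f,\qquad D^j_f=\max_{v\in A_f}D^j_v.$$
For $j=1,\dots,r$, set
$$\ell^j_f=[4\pi_f-2]_0^1\cdot\Big[\ln\frac1{b_j^2D^{j-1}_f}-6\sigma_j(1-\pi_f)\Big]_0^{g_j},\qquad z^j_f=z^{j-1}_f(1+\ell^j_f).$$
The rule keeps $f$ with probability
$$y_f=\frac{z^r_f+10z^0_f}{Y},\qquad Y=\frac{3\eta}4\Big(10+\prod_{j=1}^r(1+g_j)\Big).$$

Each layer raises the scores of papers whose authors have small total scores. The logarithm is chosen so that a new paper's score pays for the loss it causes to its own authors. The term $6\sigma_j(1-\pi_f)$ cancels any benefit from a decoy.

**Theorem 5.3 (proved in Appendices B.2–B.4).** The layered rule is strategyproof and protective. Its probabilities can be realized with cap $O(kx/\Lambda(k))$.

Theorems 4.1, 4.3, 5.1 and 5.3 together give Table 1. Scaling all probabilities by a constant preserves strategyproofness. So with expected cap $x$, the best survival probability that can be promised to innocent papers is $\Theta(\Lambda(k)/k)$.

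## 6 Case Study

We take $x=25$ and examine the two rules considered in [CLL+25].

**Example 6.1 (First come, first served).** Professors $a_1,a_2$ have each submitted 24 solo papers, and $s$ is a student.

Suppose the next papers have authors $\{a_1,a_2,s\}$, $\{a_1,s\}$ and $\{a_2,s\}$, in this order. The student keeps one paper. By withdrawing the first, she keeps two.

Suppose instead that the next papers have authors $\{a_1,a_2\}$ and $\{a_2,s\}$. Her paper is rejected. An earlier decoy with authors $\{a_1,s\}$ blocks the professors' joint paper and saves hers.

**Example 6.2 (Group fairness optimizer).** This rule minimizes $\zeta_{\rm group}$, the average over authors of the fraction of their papers that is rejected.

Three professors each have 26 papers, each written with one student. Student $s$ has one paper with each professor and two solo papers. Every other student has one joint paper and three solo papers.

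Since $1/5<1/4$, the optimizer rejects all three joint papers of $s$, leaving her two papers. If she withdraws her solo papers, the comparison becomes $1/3>1/4$, and she keeps three.

## 7 Conclusion

We gave tight bounds on the efficiency lost, and on the extra capacity needed, when desk-rejection must be strategyproof. The team size governs both, and a larger limit helps with neither.

Two questions remain open. Can the cap $\Theta(kx/\Lambda(k))$ be attained in polynomial time? What are the right bounds if authors can withdraw papers but cannot add decoys?

# Appendix

**Roadmap.** Appendix A proves the lower bounds. Appendix B analyzes the two rules.

## A Missing Proofs in Section 4

### A.1 Basic Definitions

Each proof below uses finitely many instances up to isomorphism. Choose $Q$ so that all of them can be written with labels and authors in $[Q]$. Average the rule over all permutations of these labels and authors.

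Strategyproofness, $\gamma$-decoy-proofness, the expected cap and efficiency are linear conditions on $y$, so the averaged rule inherits them. If the averaged rule keeps a paper with probability at most $\alpha$, then so does the original rule on some isomorphic instance. We may therefore assume that $y$ is invariant under isomorphism.

Put $w=\lfloor x/2\rfloor$, so that $x/3\le w\le x/2$.

**Definition A.1 (Design).** A *design* is a finite set of *cells* with a multiset of subsets called *links*. If each cell lies in at most $k$ links, the design defines an instance as follows.

1. Create one author for each link.
2. Give each cell further private authors until it has exactly $k$ authors.
3. Replace each cell by $w$ papers with those authors.

The *value* of a cell is the expected number of its papers that are kept.

Restricting a design to some of its cells means intersecting every link with that set. This corresponds to deleting the papers of the other cells. Links of size at most one do not affect the instance, because of the padding in step 2, so we ignore them when comparing designs.

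### A.2 Proof of Theorem 4.1

**Lemma A.2.** Let a group act transitively on a set $T$ of size $M\ge2$, and fix $0\in T$. Let $\mathcal S$ be an invariant family of nonempty subsets of $T$, with each element in exactly $s$ members. Suppose $T\setminus\{0\}$ is the disjoint union of $S_1,\dots,S_J\in\mathcal S$. If $N\ge1$ and
$$(M-1)+(|\mathcal S|-s)+s(N-1)\le k,\tag{2}$$
then
$$\rho\le\frac{3B}x\Big(\frac1N+\frac{\gamma^J}{M-1}\Big).$$

*Proof.* Let $X$ be the design on $[N]\times T$ with the following links:

1. the *hub* $[N]\times(T\setminus\{0\})$;
2. the set $\{a\}\times(T\setminus\{\tau\})$, for each $a\in[N]$ and $\tau\ne0$;
3. the set $O_{a,S}=\{(a,0)\}\cup\big(([N]\setminus\{a\})\times S\big)$, for each $a$ and each $S\in\mathcal S$ with $0\notin S$;
4. the set $\{a,b\}\times S$, for each unordered pair $a\ne b$ and each $S\in\mathcal S$ with $0\in S$.

The number of links containing $(a,0)$ is the left side of (2). Every other cell lies in $(M-1)+s(N-1)$ links. No link contains more than two cells of $[N]\times\{0\}$, so $\mathrm{OPT}\ge Nw$.

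Fix $a$, and restrict $X$ to $(\{a\}\times T)\cup([N]\times\{0\})$. Apart from singletons, the links that intersect row $a$ are:

- one copy of $\{a\}\times(T\setminus\{\tau\})$ for every $\tau\in T$, with the hub supplying $\tau=0$;
- one copy of $(\{a\}\times S)\cup\{(b,0)\}$ for every $b\ne a$ and every $S\in\mathcal S$.

So the group acts on row $a$ by automorphisms of the restriction, and all cells in that row have the same value. One author holds $M-1$ of them. Hence the value of $(a,0)$ is at most $B/(M-1)$.

Now restore the cells $([N]\setminus\{a\})\times S_j$ for $j=1,\dots,J$ in turn. Before step $j$, the author $O_{a,S_j}$ holds only the cell $(a,0)$. She is on every paper added in that step. Each step therefore multiplies the value of $(a,0)$ by at most $\gamma$.

The last step produces $X$. This argument applies to every $a$, and all cells outside $[N]\times\{0\}$ lie in the hub. So the total value in $X$ is at most $B+N\gamma^JB/(M-1)$. Dividing by $Nw$ proves the lemma. ∎

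**Proof of Part 1.** Take $N=\lfloor(k+1)/3\rfloor\ge k/4$ and $T=\mathbb Z_{N+1}$, and let $\mathcal S$ consist of the singletons. The left side of (2) is $3N-1\le k$. Hence $\rho\le6B/(Nx)\le24B/(kx)$. ∎

For the other parts, take $T=\mathbb Z_t^J$ with $t\ge2$, acting on itself by translation. For each $j\in[J]$ and $\alpha\in\mathbb Z_t^j$, let $\mathcal S$ contain
$$\{\tau:\ \tau_l=\alpha_l\text{ for all }l<j,\ \tau_j\ne\alpha_j\}.$$
Then $M=t^J$, $|\mathcal S|\le2M$ and $s=J(t-1)$. The $J$ sets with $\alpha=0$ partition $T\setminus\{0\}$.

**Proof of Part 2.** Put $\lambda=\exp\sqrt{\ln\gamma\ln k}$. We may assume $k>96\lambda^2\log_2k$, since otherwise the claimed bound is at least one. Choose
$$t=\lfloor\lambda\rfloor+1\le2\lambda,\qquad J=\lfloor\log_t(k/6)\rfloor,\qquad N=\lfloor k/(2Jt)\rfloor.$$
Then $J,N\ge1$, and (2) holds because $3M+JtN\le k$. We also have $N\ge k/(4Jt)$, $M-1\ge k/(12t)$ and $\gamma^J\le\lambda$. Therefore
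$$\rho\le\frac{3B}{kx}\big(8\lambda\log_2k+24\lambda^2\big)\le\frac{96B}{kx}\lambda^2\log_2k.\qquad∎$$

**Proof of Part 3.** Take $J=1$, $N=\lceil6/\rho\rceil$ and $t=\lfloor k/N\rfloor$. The claim is trivial if $t<2$. Otherwise the left side of (2) is at most $tN\le k$, and Lemma A.2 gives $\rho\le\rho/2+3\gamma/(t-1)$. ∎

### A.3 Proof of Theorem 4.3

If $r=0$, then $k$ is bounded, and one author with $x$ solo papers proves the theorem. So assume $r\ge1$.

In this subsection, we evaluate every design after adding **one extra link for each pair of cells**. We check at the end that no cell lies in more than $k$ links. Strategyproofness gives two properties.

- **(Mon)** Passing to a restriction never lowers the value of a remaining cell. Indeed, restore the missing cells one at a time. For the author of the pair $\{c,c'\}$, the papers of a restored cell $c'$ are decoys, so they cannot raise the value of $c$.
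- **(Wd)** If $U$ is a link and $V\subseteq U$, then the total value of $U\setminus V$ after deleting $V$ is at most the total value of $U$ before. Otherwise the author $U$ gains by withdrawing $V$.

**Tree designs.** Fix integers $a_1,\dots,a_L\ge2$ with product $M$. Consider the rooted tree in which each node of depth $d-1$ has $a_d$ children. Its leaves are the cells, and we identify each node with the set of leaves below it.

Give the root one link, and give each node of depth $d\ge1$ exactly $2^{d-1}$ links equal to it. Such a node is then strictly contained in exactly $2^{d-1}$ further links. Each cell lies in $2^L\le M$ links.

Let $\mathbb T_d$ be the restriction to one node of depth $d$. Let $\mathbb T_{d,u}$ be the restriction to $u$ siblings of depth $d$. Thus $\mathbb T_{d,a_d}=\mathbb T_{d-1}$ and $\mathbb T_{d,1}=\mathbb T_d$.

Each of these designs $\mathbb S$ has a transitive automorphism group. For any design $C$, called the *context*, let $R(\mathbb S;C)$ be the common value of the cells of $\mathbb S$ in the disjoint union $\mathbb S\sqcup C$. By (Mon), enlarging the context cannot increase $R$. The root link gives
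$$R(\mathbb T_0;\emptyset)\le B/M.\tag{3}$$

**Lemma A.3 (Removing one sibling).** Let $0\le c<d\le L$ and $2\le u\le a_d$. Every context $C$ can be enlarged by at most $|\mathbb T_c|$ cells to a context $C'$ such that
$$R(\mathbb T_{d,u-1};C')\le R(\mathbb T_{d,u};C)+\frac{R(\mathbb T_c;C)}{u-1}.$$

*Proof.* Take a copy $U$ of $\mathbb T_{d,u}$ and a copy $W$ of $\mathbb T_c$. Glue them along a node $V$ of depth $d$. That is, identify the cells of $V$ and the links strictly inside $V$, delete the links equal to $V$ from both copies, and retain all other links. Let $X$ be the disjoint union of the result with $C$. Each glued cell still lies in $2^L$ tree links.

Restrict $X$ to $U\cup C$. The $2^{d-1}$ links of $W$ that strictly contain $V$ become copies of $V$, and they replace exactly the deleted links. So this restriction is $\mathbb T_{d,u}\sqcup C$. In the same way, the restriction to $W\cup C$ is $\mathbb T_c\sqcup C$.

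By (Mon), the cells of $U\setminus V$ have value at most $R(\mathbb T_{d,u};C)$ in $X$, and the cells of $V$ have value at most $R(\mathbb T_c;C)$.

Deleting $V$ from $X$ leaves $\mathbb T_{d,u-1}\sqcup C'$, where $C'=C\sqcup(W\setminus V)$. Apply (Wd) to the link $U$ and divide by $(u-1)|V|$. ∎

A *stage* from depth $c$ to depth $c'$ applies Lemma A.3 for $d=c+1,\dots,c'$ and $u=a_d,\dots,2$, with $c$ fixed. Since $\sum_{u=2}^{a}\frac1{u-1}\le1+\ln a$, it yields
$$R(\mathbb T_{c'};C')\le\Big(1+\sum_{d=c+1}^{c'}(1+\ln a_d)\Big)R(\mathbb T_c;C).\tag{4}$$
It adds at most $|\mathbb T_c|\sum_{d=c+1}^{c'}a_d$ cells to the context.

**Choice of the tree.** For $j\in[r]$, put
$$t_j=\lceil b_{j-1}\rceil,\qquad n_j=\Big\lceil\frac{b_j+3b_{j-1}}{\ln t_j}\Big\rceil.$$
Then
$$t_j^{n_j}\ge b_{j+1}b_j^3,\qquad n_jt_j\le4b_jb_{j-1}.\tag{5}$$
List $n_1$ copies of $t_1$, then $n_2$ copies of $t_2$, and so on. The product of the list is at least $b_{r+1}=k$.

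Let $K=k/(4b_0b_1+3)$. Since $b_0$ and $b_1$ are bounded, $K=\Omega(k)$. Keep the longest prefix of the list whose product $M_0$ is at most $K$. Reduce the next entry to $\lfloor K/M_0\rfloor$, and append it if it is at least $2$. This defines $a_1,\dots,a_L$, with $K/2<M\le K$. Run one stage for each block $j$ that remains in the list.

**Number of authors.** Stage 1 adds at most $4b_0b_1M$ cells. By (5), stage $j\ge2$ starts from a tree with at most $M/(b_jb_{j-1}^3)$ cells, and adds at most $4M/b_{j-1}^2$ cells.

So every design used has at most $(4b_0b_1+2)M$ cells. Counting pair links and tree links, each cell lies in at most $(4b_0b_1+3)M\le k$ links, as required.

**The final cell.** The factor in (4) for stage $j$ is at most
$$1+n_j(1+\ln t_j)\le b_j\Big(1+\frac{5b_{j-1}}{b_j}\Big)\Big(1+\frac1{\ln b_{j-1}}\Big).$$
By (1), the product of these factors is $O(\Lambda(k))$. Together with (3), this gives a context $C$ with
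$$R(\mathbb T_L;C)=O(B\Lambda(k)/k).$$

The design $\mathbb T_L$ is a single cell. Each of its authors is either private or a pair link, and so has at most $2w\le x$ papers. Its private authors are therefore safe. Each of its $w\ge x/3$ papers is kept with probability $O(B\Lambda(k)/(kx))$. ∎

## B Missing Proofs in Section 5

### B.1 Proof of Theorem 5.1

Each author keeps at most one paper per slot, which gives the cap.

For strategyproofness, fix all slots and priorities, and consider one slot. Suppose a deviation gives author $i$ a wanted paper $f$ in this slot, while honest submission gives her none.

In the deviating run, none of her papers is kept before $f$. The same holds in the honest run. So the two runs make identical decisions on all other papers until $f$ is reached. The honest run then keeps $f$ too, a contradiction. Summing over the slots proves strategyproofness.

The slot of $f$ is independent of the decisions made before $f$. A union bound over the earlier kept papers that meet $f$ gives
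$$y_f\ge1-\frac1B\sum_{v\in A_f}u_v.$$
Sum this over an optimal set, in which each author appears at most $x$ times. With $E=\sum_fy_f$, we get
$$E\ge\mathrm{OPT}-\frac xB\sum_vu_v\ge\mathrm{OPT}-\frac{kx}BE.\qquad∎$$

### B.2 The Effect of One Additional Paper

Let $\mathcal P'=\mathcal P\cup\{e\}$ for a new paper $e$, and mark quantities of $\mathcal P'$ with a prime.

Adding $f$ maps the matchings that cover none of its authors bijectively to the matchings that contain $f$. Hence $\Pr[f\in\mu]=\eta\pi_f$. The probability that author $v$ is covered is
$$q_v=\sum_{f\in P_v}\eta\pi_f\le1,$$
and $\pi_f\le1-q_v$ for every $v\in A_f$.

Put $p=\Pr[e\in\mu']=\eta\pi'_e\le1/4$. Then $3p/4\le z'^{\,0}_e\le p$. Conditioned on $e\notin\mu'$, the matching $\mu'$ has the law of $\mu$. For $f\in\mathcal P$, this gives
$$(1-p)\pi_f\le\pi'_f\le\pi_f+p,\qquad\text{with }\pi'_f=(1-p)\pi_f\text{ if $f$ meets $e$}.\tag{6}$$
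It also gives $\eta\pi'_f=(1-p)\eta\pi_f+p\Pr[f\in\mu'\mid e\in\mu']$. A matching contains at most one paper of $v$, so
$$\sum_{f\in P_v}\eta(\pi'_f-\pi_f)^+\le p.\tag{7}$$

Write $m^j_f=z^j_f/z^0_f$. By Definition 5.2 and induction,
$$1\le m^j_f\le\sigma_{j+1},\qquad m^j_f=1\text{ if }\pi_f\le1/2.\tag{8}$$
The inductive step uses $\sigma_j(1+g_j)\le b_j^2\le\sigma_{j+1}$.

For $j\in[r]$, define
$$\Phi_j=b_j^4/b_{j+1},\qquad \widehat D^{j-1}_f=\max\{D^{j-1}_f,\Phi_j\},\qquad \delta_j=p+z'^{\,j-1}_e.$$
By (8), $\delta_j\le(1+\sigma_j)p\le b_jp$. Since $\sigma_j\ge6b_{j-1}$,
$$\ln\frac1{b_j^2\Phi_j}=b_j-6b_{j-1}\ge g_j+6\sigma_j.\tag{9}$$
So the second bracket in $\ell^j_f$ equals $g_j$ whenever $D^{j-1}_f\le\Phi_j$. In particular, replacing $D^{j-1}_f$ by $\widehat D^{j-1}_f$ does not change $\ell^j_f$.

**Lemma B.1.** For every $j\in[r]$ and $f\in\mathcal P$:

- **Part 1.** $z'^{\,j-1}_f\ge e^{-3\sigma_jp}z^{j-1}_f$.
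- **Part 2.** $|\ell'^{\,j}_f-\ell^j_f|\le4b_jp+\delta_j/\widehat D^{j-1}_f$.
- **Part 3.** If $f$ meets $e$, then $\ell'^{\,j}_f\le\ell^j_f$.

*Proof.* We use induction on $j$, with the hypothesis
$$\big|\ln(m'^{\,j-1}_f/m^{j-1}_f)\big|\le\sigma_jp\qquad\text{for all }f\in\mathcal P.\tag{10}$$
This holds for $j=1$ because $m^0_f=1$. Below, $z$ and $D$ refer to layer $j-1$, while $\ell,\sigma,b,g,\delta,\Phi$ have index $j$.

By (6), $z'^{\,0}_f\ge(1-p)z^0_f\ge e^{-2p}z^0_f$. Together with (10), this proves Part 1.

Next we bound $z'_f$ from above. If $\pi_f>1/2$, then (6) gives $z'^{\,0}_f\le(1+2p)z^0_f$, so $z'_f\le e^{3\sigma p}z_f$. If $\pi_f\le1/2$, then (8) and (10) give
$$z'_f\le e^{\sigma p}\big(z_f+\eta(\pi'_f-\pi_f)^+\big).$$
Sum over $P_v$, use (7), and allow for the new paper. This yields
$$e^{-3\sigma p}D_v\le D'_v\le e^{3\sigma p}(D_v+\delta).$$
Taking the maximum over $v\in A_f$ and $\Phi$, we obtain
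$$-3\sigma p\le\ln\frac{\widehat D'_f}{\widehat D_f}\le3\sigma p+\frac\delta{\widehat D_f}.\tag{11}$$

The first bracket in $\ell_f$ changes by at most $4p$. The second changes by at most $9\sigma p+\delta/\widehat D_f$. Since $4g+9\sigma\le4b$, Part 2 follows.

For Part 3, we may assume $\ell'_f>0$, so that $\pi_f\ge\pi'_f>1/2$. The first bracket does not increase. By (6) and (11), the argument of the second increases by at most $3\sigma p-6\sigma p\pi_f\le0$.

Finally, $t\mapsto\ln(1+t)$ is $1$-Lipschitz for $t\ge0$. So Part 2 gives
$$\big|\ln(m'^{\,j}_f/m^j_f)\big|\le\big(\sigma+4b+b_{j+1}/b^3\big)p\le\sigma_{j+1}p.$$
This is (10) for the next layer. ∎

### B.3 Strategyproofness of the Layered Rule

**Lemma B.2.** Let $i\in A_e$. Then $y'_f\le y_f$ for every $f\in P_i$, and
$$\sum_{f\in P_i}(y_f-y'_f)\le y'_e.$$

*Proof.* The first claim follows from (6) and Part 3 of Lemma B.1.

For the second, let $\Delta_j=\sum_{f\in P_i}(z^j_f-z'^{\,j}_f)$. We must show
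$$\Delta_r+10\Delta_0\le z'^{\,r}_e+10z'^{\,0}_e.\tag{12}$$
By (6), $\Delta_0\le pq_i$.

**Case 1: $q_i\ge1/2$.** Every $f\in P_i$ has $\pi'_f\le\pi_f\le1/2$. So (8) gives $\Delta_r=\Delta_0\le p$. Also $q'_i=(1-p)q_i+p\ge1/2$, so $\pi'_e\le1/2$ and $z'^{\,r}_e=z'^{\,0}_e=p$. This proves (12).

**Case 2: $q_i<1/2$.** Call layer $j$ *active* if $D^{j-1}_i<b_j^{-2}$. If $j$ is inactive, then $\ell^j_f=0$ for all $f\in P_i$. By Part 3, $\ell'^{\,j}_f=0$ as well, so $\Delta_j=\Delta_{j-1}$.

If $j$ is active, we use the abbreviations from the previous proof. Lemma B.1 gives
$$\begin{aligned}
\Delta_j-\Delta_{j-1}
&=\sum_{f\in P_i}\big[(z_f-z'_f)\ell'_f+z_f(\ell_f-\ell'_f)\big]\\
&\le\sum_{f\in P_i}z_f\Big(3\sigma bp+4bp+\frac\delta{\widehat D_f}\Big)\\
&\le\frac{4p}{b_{j-1}}+\delta_j\min\Big\{1,\frac{D^{j-1}_i}{\Phi_j}\Big\}.
\end{aligned}$$
The last step uses $\sum_{f\in P_i}z_f=D_i<b^{-2}$ and $\widehat D_f\ge\max\{D_i,\Phi\}$.

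If there is an active layer, let $j^*$ be the last one. Its second term is at most $\delta_{j^*}\le p+z'^{\,r}_e$.

For $j<j^*$, scores increase from layer to layer, so $D^{j-1}_i\le D^{j^*-1}_i<b_{j+1}^{-2}$. The second term is then at most
$$b_jp\cdot b_{j+1}^{-2}/\Phi_j\le p/b_{j-1}.$$
Summing over the layers and using (1), we get $\Delta_r\le\Delta_0+2p+z'^{\,r}_e$. Since $\Delta_0\le p/2$,
$$\Delta_r+10\Delta_0\le\tfrac{15}2p+z'^{\,r}_e\le10z'^{\,0}_e+z'^{\,r}_e.\qquad∎$$

Any deviation can be carried out by withdrawing papers one at a time and then adding decoys one at a time. By the second claim of Lemma B.2, no withdrawal raises the author's expected number of kept papers. By the first claim, no decoy raises the probability of any paper she wants. So the layered rule is strategyproof.

### B.4 Protection and the Cap

**Protection.** We always have $z^0_f\le3\eta/4$ and $0\le\ell^j_f\le g_j$, so $y_f\in[0,1]$.

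Let $f$ be innocent. Then
$$\pi_f\ge1-\sum_{v\in A_f}q_v\ge1-kx\eta=3/4.$$
By (8), $D^{j-1}_f\le x\eta\sigma_j\le b_j/k\le\Phi_j$ for every $j\in[r]$. So (9) gives $\ell^j_f=g_j$ for all $j$, and hence $y_f=1$.

**Expected cap.** We have $D^0_v\le q_v\le1$. Layer $j$ changes the total score of $v$ only if $D^{j-1}_v<b_j^{-2}$, and then it adds at most $g_jb_j^{-2}\le1/b_j$. Therefore $D^r_v\le2$, and
$$u_v\le\frac{12}Y=\frac{64kx}{10+\prod_j(1+g_j)}=:B_0.$$
By (1),
$$\prod_j(1+g_j)\ge\prod_jb_j\Big(1-\frac7{b_{j-1}}\Big)\ge\frac29\prod_jb_j.$$
Thus $B_0=O(kx/\Lambda(k))$.

**Rounding.** We use the Komlós theorem [GFL26] in the form of [KL26, Theorem 1.2]: any finite family of vectors of Euclidean norm at most one has a signed sum of $\ell_\infty$-norm at most $36$.

Suppose first that all $y_f$ are multiples of $2^{-t}$. Apply the theorem to the author incidence vectors, divided by $\sqrt k$, of the papers for which $2^ty_f$ is odd. Let $\varepsilon$ be the resulting sign vector, extended by zeros. Replace $y$ by $y\pm2^{-t}\varepsilon$, using one fair coin.

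This step preserves the expectation and keeps $y$ in $[0,1]^{\mathcal P}$. It makes all entries multiples of $2^{-(t-1)}$, and changes each author's total by at most $36\sqrt k\,2^{-t}$. Repeating it gives a random set with the original probabilities in which every author has at most $B_0+36\sqrt k$ papers.

A general $y$ is a limit from below of dyadic vectors. The convex hull of the indicator vectors of such sets is closed, so it contains $y$ too.

Strategyproofness and protection depend only on the probabilities $y_f$. Since $\sqrt k=O(k/\Lambda(k))$, the resulting cap is $O(kx/\Lambda(k))$. This completes the proof of Theorem 5.3. ∎
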